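\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bu}{\mathbf u}
\newcommand{\bm}{\mathbf m}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\dv}{div}

\title{Single-population data determine exactly the reachable analytic costs in a multipopulation mean field game}
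\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multipopulation mean field game on the flat torus with quadratic Hamiltonians. The running and terminal costs are local, may depend on the state and on the population, are entire in the densities, and vanish at zero density. The data are the initial value function of one population, for small initial densities. Draw an arrow from population $j$ to population $k$ when a cost of $j$ depends on the density of $k$. We prove that the data determine both costs of every population reachable from the observed one, and carry no information on the other costs. It suffices to measure the gradient of the value function on an arbitrary open set, for nonnegative initial densities supported in another arbitrary open set. This answers a question of Ren, Soedjak and Wang. The proof reduces the problem to a triangular linear system, which is analyzed with high-frequency inputs and a Cole--Hopf identity.
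\end{abstract}

\section{Introduction}

We study the recovery of cost functions in a mean field game (MFG) with several populations, most of which are not observed. Let $\T=\R^d/\mathbb Z^d$, $T>0$ and $\cI=\{1,\dots,n\}$. For $i\in\cI$, the value function $u_i$ and the density $m_i$ of population $i$ solve
\begin{equation}\label{EQ:MFG}
\begin{cases}
-\partial_tu_i-\Delta u_i+\frac12|\nabla u_i|^2=F_i(x,\bm(x,t)) &\text{in }\T\times(0,T),\\
\partial_tm_i-\Delta m_i-\dv(m_i\nabla u_i)=0 &\text{in }\T\times(0,T),\\
u_i(x,T)=G_i(x,\bm(x,T)),\quad m_i(x,0)=m_{i,0}(x) &\text{in }\T,
\end{cases}
\end{equation}
where $\bm=(m_1,\dots,m_n)$. This is the multipopulation form of the model of \cite{HMC,LL}. The unknowns are the running costs $\bF=(F_1,\dots,F_n)$ and the terminal costs $\bG=(G_1,\dots,G_n)$. As in \cite{LMZ,RSW}, they are assumed to be entire in $\bm$ and to vanish at $\bm=0$ (Definition~\ref{DEF:admissible}), and the initial density $\bm_0$ is small.

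Ren, Soedjak and Wang \cite{RSW} proved that the map $\bm_0\mapsto(u_1,\dots,u_n)|_{t=0}$ determines $(\bF,\bG)$. For the single-population map $\bm_0\mapsto u_1|_{t=0}$, they recovered all costs in two cases. In the first, all populations have the same costs. In the second, $\bF$ is independent of $x$, $\bG=0$, and $\partial F_1/\partial m_k(0)\ne0$ for every $k$. They asked whether state-dependent costs can be recovered from one population, and which coupling conditions this requires \cite[Section 6]{RSW}. We answer both questions, in terms of the following two objects.

\medskip
\noindent{\bf I. Local data.} Fix nonempty open sets $\omega,\omega'\subset\T$ and a nonempty set $\cO\subset\cI$ of observed populations. The main case is $\cO=\{1\}$. Our data are
\begin{equation}\label{EQ:data}
\cN_{(\bF,\bG)}:\ \bm_0\mapsto\big(\nabla u_i(\cdot,0)|_\omega\big)_{i\in\cO},
\end{equation}
for small, smooth, nonnegative $\bm_0$ supported in $\omega'$.

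\medskip
\noindent{\bf II. The dependency graph.} Draw an arrow $j\to k$ if $F_j$ or $G_j$ depends on $m_k$. Let $\cR$ consist of $\cO$ and of all populations that can be reached from $\cO$ along arrows.

\medskip
Our main result, Theorem~\ref{THM:main}, says that for two admissible cost pairs, with $\cR$ computed from the first pair,
\begin{equation}\label{EQ:result}
\cN_{(\bF^1,\bG^1)}=\cN_{(\bF^2,\bG^2)}
\quad\Longleftrightarrow\quad
(F^1_k,G^1_k)=(F^2_k,G^2_k)\ \text{ for all }k\in\cR .
\end{equation}
This holds for all $d$, $n$ and $T$. Thus one population determines all the costs if and only if every population is reachable from it. The dependence may be indirect, may vanish to any finite order at $\bm=0$, may be confined to small sets of states, and may act through the terminal costs alone. No genericity assumption is made.

For $n=1$ and data on the whole torus, uniqueness is due to Liu, Mou and Zhang \cite{LMZ}. Other one-population results use probability densities \cite{RSWZ}, Cauchy data near stationary states \cite{LLZ1}, or partial boundary data \cite{DLZ}. Surveys are given in \cite{Survey,LLZ2}. We know of no result for single-population data in \eqref{EQ:MFG} that goes beyond \cite{RSW}. Outside MFG theory, coefficients of a two-component parabolic system were recovered from one component in \cite{BCGY}, and graph criteria for identifying finite-dimensional nonlinear networks were obtained in \cite{VH}.

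The proof starts from the linearization method \cite{Isakov,LLLS}, as do \cite{LMZ,RSW}. The difficulty here is that the Taylor coefficients of the costs cannot be recovered one order at a time. Coefficients of different orders, belonging to different populations, first enter the data together, along different paths of the graph. We collect them in a triangular linear system and prove that they cannot cancel. Three of the tools are adapted from earlier work: the Cole--Hopf transformation for quadratic MFGs \cite{Gueant}, the use of oscillating inputs to read off coefficients pointwise \cite{KV}, and the analytic continuation of a kernel away from the diagonal \cite{LU}.

Section~\ref{SEC:notation} fixes notation. Section~\ref{SEC:forward} derives the triangular system, and Section~\ref{SEC:cascade} proves a uniqueness theorem for it. The main theorem and its consequences are in Section~\ref{SEC:main}. Section~\ref{SEC:conclusion} lists what remains open.

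\section{Notation and admissible costs}\label{SEC:notation}

Fix $\alpha\in(0,1)$. We write
\[
Q=\T\times[0,T],\qquad X=C^{2+\alpha,1+\alpha/2}(Q),\qquad L=-\partial_t-\Delta,\qquad H=e^{T\Delta}.
\]
The heat kernel of $\T$ is $p_t$. The density variable of a cost is $\bz=(z_1,\dots,z_n)$, and $\partial_k$ always means $\partial/\partial z_k$. The standard basis of $\R^n$ is $\be_1,\dots,\be_n$. Integrals with no domain indicated are over $\T$. For $\xi\in\Gamma:=2\pi\mathbb Z^d$, put
\[
E_\xi(x,t)=e^{\ii\xi\cdot x-|\xi|^2t},\qquad \widehat\phi(\xi)=\int\phi(x)e^{-\ii\xi\cdot x}dx .
\]

We use the Schauder estimates for the heat equation and the bound $\|\nabla e^{t\Delta}\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty$. For $v\in X$, the gradient $\nabla v$ is Lipschitz in $x$ and $\frac12$-H\"older in $t$; see \cite{Krylov}. For bounded $\phi$ and $t>0$, the Gaussian formula extends $e^{t\Delta}\phi$ to an entire function with
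\begin{equation}\label{EQ:entire}
|(e^{t\Delta}\phi)(x+\ii\tau)|\le e^{|\tau|^2/4t}\,(e^{t\Delta}|\phi|)(x),\qquad x,\tau\in\R^d .
\end{equation}
Functions on $Q$ \emph{converge boundedly} if they are uniformly bounded and converge uniformly in $x$ for each $t\in(0,T]$. We will also use that a product of nonzero scalar polynomials on a vector space is nonzero.

\begin{definition}\label{DEF:admissible}
A pair $(\bF,\bG)$ is \emph{admissible} if, for each $i\in\cI$:
\begin{enumerate}
\item[(i)] the maps $\bz\mapsto F_i(\cdot,\bz)\in C^\alpha(\T)$ and $\bz\mapsto G_i(\cdot,\bz)\in C^{2+\alpha}(\T)$ are holomorphic on $\C^n$ and real on $\R^n$;
\item[(ii)] $F_i(\cdot,0)=G_i(\cdot,0)=0$.
\end{enumerate}
Its \emph{dependency graph} has an arrow $j\to k$ when $(\partial_kF_j,\partial_kG_j)\not\equiv0$.
\end{definition}

This is the class of \cite{RSW}. We have made explicit that the costs are real and that $G_i$ is $C^{2+\alpha}$ in $x$, as is needed for solutions in $X$ (compare \cite[Lemma 3.1]{RSW}).

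\section{The forward problem and its leading-order linearization}\label{SEC:forward}

\subsection{Small solutions}

The following is \cite[Theorem 3.2(a)]{RSW}. It comes from the implicit function theorem, as in \cite[Theorem 3.1]{LMZ}.

\begin{theorem}\label{THM:wellposed}
For an admissible pair there are $\delta,C>0$ with the following property. If $\|\bm_0\|_{C^{2+\alpha}}\le\delta$, then \eqref{EQ:MFG} has a solution $(\bu,\bm)\in X^{2n}$ of norm at most $C\|\bm_0\|_{C^{2+\alpha}}$, and it is the only solution of norm at most $C\delta$.
\end{theorem}

The data \eqref{EQ:data} always refer to this solution. The second equation of \eqref{EQ:MFG} gives
\begin{equation}\label{EQ:firstorder}
\|\bm-e^{t\Delta}\bm_0\|_X\le C\|\bm_0\|_{C^{2+\alpha}}^2 .
\end{equation}

\subsection{Cascades}

For a smooth solution $g$ of $\partial_tg=\Delta g$ on $Q$ and for $v\in X$, let $\cD(g,v)\in X$ be the solution $\rho$ of
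\[
\partial_t\rho-\Delta\rho=\dv(g\nabla v),\qquad \rho(0)=0 .
\]
The source is bounded, so $\cD(g,v)=O(t)$. A \emph{form of degree $\nu$} is a homogeneous polynomial of degree $\nu$ in $\bz$ whose coefficients are real functions of $x$. Forms of negative degree are zero.

\begin{definition}
A \emph{cascade} consists of a set $V\subset\cI$ and, for $j,k\in V$:
\begin{enumerate}
\item[(i)] integers $\nu_j\ge0$;
\item[(ii)] forms $P_j,S_j$ of degree $\nu_j$, with $P_j=0$ if $\nu_j=0$;
\item[(iii)] forms $A_{jk},B_{jk}$ of degree $\nu_j-\nu_k-1$.
\end{enumerate}
The coefficients of $P_j,A_{jk}$ are in $C^\alpha(\T)$, and those of $S_j,B_{jk}$ are in $C^{2+\alpha}(\T)$. For $\ff\in C^\infty(\T;\R^n)$, put $\bh=e^{t\Delta}\ff$. The \emph{solution} of the cascade is defined by
\begin{equation}\label{EQ:cascade}
Lv_j=P_j+\sum_kA_{jk}\rho_k,\qquad
v_j(T)=\Big(S_j+\sum_kB_{jk}\rho_k\Big)\Big|_{t=T},\qquad
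\rho_j=\cD(h_j,v_j).
\end{equation}
\end{definition}

Here and below, forms in equations are evaluated at $(x,\bh(x,t))$ unless other arguments are shown. Forms and unknowns with an index outside $V$ are zero.

The cascade has an \emph{edge} from $j$ to $k$ if $(A_{jk},B_{jk})\neq0$. In that case $\nu_k<\nu_j$, so \eqref{EQ:cascade} is uniquely solved in order of increasing $\nu_j$. The maps $\ff\mapsto v_j$ and $\ff\mapsto\rho_j$ are $X$-valued homogeneous polynomials of degrees $\nu_j$ and $\nu_j+1$. Identities in $\ff$ may therefore be differentiated in complex directions.

Every vertex counts as reachable from itself. We call a vertex $r\in V$
\begin{itemize}
\item \emph{silent} if there is a nonempty open set on which $\nabla v_r(\cdot,0)=0$ for all $\ff$;
\item \emph{trivial} if, for every $k$ reachable from $r$, $P_k=0$ and $S_k$ is constant in $(x,\bz)$.
\end{itemize}
If $r$ is trivial, induction on the degree shows that $v_r$ is constant and $\rho_r=0$.

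\subsection{The difference of two models}

Let $(\bF^1,\bG^1)$ and $(\bF^2,\bG^2)$ be admissible. A bar denotes a difference, as in $\bar u_j=u_j^1-u_j^2$. Let $o_j\ge1$ and $\kappa_{jk}\ge0$ be the lowest degrees that occur in the Taylor series in $\bz$ of $(\bar F_j,\bar G_j)$ and of $(\partial_kF_j^1,\partial_kG_j^1)$, respectively. The value is $\infty$ if the series is zero. Define
\begin{equation}\label{EQ:nu}
\nu_j=\min\Big\{o_{j_\ell}+\sum_{q=1}^{\ell}(\kappa_{j_{q-1}j_q}+1):\ \ell\ge0,\ j_0=j,\ j_1,\dots,j_\ell\in\cI\Big\}.
\end{equation}
Then $1\le\nu_j\le o_j$ and $\nu_j\le\kappa_{jk}+1+\nu_k$. Moreover, $\nu_j<\infty$ exactly when the two pairs differ at some population reachable from $j$ in the dependency graph of $(\bF^1,\bG^1)$.

Let $V=\{j:\nu_j<\infty\}$. Let $(P_j,S_j)$ be the part of degree $\nu_j$ of $(\bar F_j,\bar G_j)$, and let $(A_{jk},B_{jk})$ be the part of degree $\nu_j-\nu_k-1$ of $(\partial_kF_j^1,\partial_kG_j^1)$. This defines a cascade.

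\begin{lemma}\label{LEM:reduction}
No vertex of this cascade is trivial. If $\bm_0=\varepsilon\ff$ and $j\in V$, then $\varepsilon^{-\nu_j}\bar u_j\to v_j$ in $X$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Every tail of a minimizing path in \eqref{EQ:nu} is minimizing. Hence $\kappa_{j_{q-1}j_q}=\nu_{j_{q-1}}-\nu_{j_q}-1$ along such a path, and each of its steps is an edge of the cascade. Its endpoint $k$ has $o_k=\nu_k$, so $(P_k,S_k)$ is nonzero and of positive degree. Thus no vertex is trivial.

Subtracting the two systems gives
\begin{equation}\label{EQ:difference}
\begin{aligned}
L\bar u_j+\tfrac12\nabla(u_j^1+u_j^2)\cdot\nabla\bar u_j
&=\bar F_j(x,\bm^2)+\sum_k\bar m_k\int_0^1\partial_kF_j^1(x,\bm^2+s\bar\bm)\,ds,\\
\partial_t\bar m_j-\Delta\bar m_j-\dv(\bar m_j\nabla u_j^1)&=\dv(m_j^2\nabla\bar u_j),\qquad \bar m_j(0)=0 .
\end{aligned}
\end{equation}
The terminal value $\bar u_j(T)$ is the first right-hand side at $t=T$, with $G$ in place of $F$. Suppose $\|\bm_0\|_{C^{2+\alpha}}=O(\varepsilon)$. The H\"older spaces are Banach algebras, and for small $\varepsilon$ the drift terms on the left are absorbed in the Schauder estimates. With the convention $\varepsilon^\infty=0$, we obtain
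\begin{equation}\label{EQ:bootstrap}
\|\bar m_j\|_X\le C\varepsilon\|\bar u_j\|_X,\qquad
\|\bar u_j\|_X\le C\varepsilon^{o_j}+C\sum_k\varepsilon^{\kappa_{jk}+1}\|\bar u_k\|_X .
\end{equation}
Induction on $M$ gives $\|\bar u_j\|_X=O(\varepsilon^{\min(M,\nu_j)})$ for all $j\in\cI$ and all $M$.

Now take $\bm_0=\varepsilon\ff$ and divide the two equations of \eqref{EQ:difference} by $\varepsilon^{\nu_j}$ and $\varepsilon^{\nu_j+1}$. The drift terms tend to zero, and so does each summand with $\kappa_{jk}+1+\nu_k>\nu_j$. The other summands have $\nu_k<\nu_j$. By \eqref{EQ:firstorder}, $\bm^1/\varepsilon$ and $\bm^2/\varepsilon$ tend to $\bh$. Induction on $\nu_j$ therefore gives $(\varepsilon^{-\nu_j}\bar u_j,\varepsilon^{-\nu_j-1}\bar m_j)\to(v_j,\rho_j)$ in $X^2$.
\end{proof}

\section{Uniqueness for cascades}\label{SEC:cascade}

The goal of this section is to show that silent vertices are trivial.

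\subsection{A Cole--Hopf identity and the adjoint system}

Put $\|v\|_*=\|v(T)\|_\infty+\int_0^T\|Lv(t)\|_\infty dt$. Then $|v|\le\|v\|_*$.

\begin{lemma}
Let $g$ be a smooth solution of the heat equation and let $v,w\in X$. Then
\begin{gather}
2\cD(g,v)(t)=e^{t\Delta}\big(g(0)v(0)\big)-g(t)v(t)-\int_0^te^{(t-s)\Delta}(gLv)(s)\,ds,\label{EQ:CH}\\
|\cD(g,v)(t)|\le\tfrac32\|v\|_*\,e^{t\Delta}|g(0)|,\label{EQ:CHbound}\\
-\int_Qg\,\nabla v\cdot\nabla w=\int_Q\cD(g,v)\,Lw+\int\cD(g,v)(T)\,w(T).\label{EQ:duality}
\end{gather}
\end{lemma}

\begin{proof}
We have $(\partial_t-\Delta)(gv)=-gLv-2\dv(g\nabla v)$. Duhamel's formula for $2\cD(g,v)+gv$ gives \eqref{EQ:CH}. Since $|g(s)|\le e^{s\Delta}|g(0)|$, \eqref{EQ:CHbound} follows. For \eqref{EQ:duality}, integrate $\frac d{dt}\int\cD(g,v)w$ over $[0,T]$.
\end{proof}

\begin{lemma}\label{LEM:weak}
Let $\ff^\ell$ and $\ff$ be smooth, with $\ff^\ell\to\ff$ weak-$*$ in $L^\infty$. In any cascade, $\nabla v_j(\cdot,0;\ff^\ell)\to\nabla v_j(\cdot,0;\ff)$ uniformly.
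\end{lemma}

\begin{proof}
The heat flows of a weak-$*$ convergent sequence converge boundedly. Suppose that $\rho_k$ converges boundedly whenever $\nu_k<\nu_j$. Then $Lv_j$ converges boundedly and $v_j(T)$ converges uniformly. By Duhamel's formula and dominated convergence, $v_j$ and $\nabla v_j(0)$ converge uniformly. Hence $f_j^\ell v_j(0;\ff^\ell)$ converges weak-$*$, and \eqref{EQ:CH} shows that $\rho_j$ converges boundedly. In each case the limit is the corresponding quantity for $\ff$. This completes the induction.
\end{proof}

Suppose now that every vertex is reachable from $r$. Then $\nu_k<\nu_r$ for $k\ne r$, and no edge enters $r$. For smooth $\chi$, put
\[
\Phi(\ff,\chi)=\int\chi\,v_r(\cdot,0;\ff).
\]
Define $w_r=0$, $\sigma_r=e^{t\Delta}\chi$, and, for $k\neq r$ in order of decreasing $\nu_k$,
\begin{equation}\label{EQ:adjoint}
Lw_k=\sum_jA_{jk}\sigma_j,\qquad w_k(T)=\sum_jB_{jk}\sigma_j\Big|_{t=T},\qquad \sigma_k=\cD(h_k,w_k).
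\end{equation}
Let $b\in\cI$, let $g$ be a smooth heat solution, and let a dot denote the derivative with respect to $\ff$ in the direction $g(0)\be_b$. Then $\dot\rho_k=\cD(h_k,\dot v_k)+\delta_{kb}\cD(g,v_b)$. Integrate $\frac d{dt}\sum_j\int(\dot v_j\sigma_j-\dot\rho_jw_j)$ over $[0,T]$. The terms containing $A_{jk}\dot\rho_k$, $B_{jk}\dot\rho_k$ and $h_j\nabla w_j\cdot\nabla\dot v_j$ cancel, and we are left with
\begin{equation}\label{EQ:variation}
\dot\Phi=\int_QgK_b+\int g(T)K_b^T,
\end{equation}
where
\begin{equation}\label{EQ:K}
\begin{aligned}
K_b&=\sum_j\sigma_j\Big(\partial_bP_j+\sum_k\rho_k\,\partial_bA_{jk}\Big)-\nabla w_b\cdot\nabla v_b,\\
K_b^T&=\sum_j\sigma_j\Big(\partial_bS_j+\sum_k\rho_k\,\partial_bB_{jk}\Big)\Big|_{t=T}.
\end{aligned}
\end{equation}

\subsection{From local to global data}

\begin{lemma}\label{LEM:continuation}
Let $r$ be a vertex of a cascade, and let $\omega,\omega'$ be nonempty open sets. Suppose that $\nabla v_r(\cdot,0;\ff)=0$ on $\omega$ for all $\ff\in C_c^\infty(\omega';\R^n)$. Then $\nabla v_r(\cdot,0;\ff)=0$ on $\T$ for all smooth $\ff$.
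\end{lemma}

\begin{proof}
Discard the vertices that are not reachable from $r$, and put $N=\nu_r$. If $N=0$, then $v_r(0)=HS_r$ is analytic and independent of $\ff$, and the claim follows. Assume $N\ge1$.

\textbf{Step I. Analyticity away from the supports.}
Suppose that $\ff$ and $\chi$ vanish on an open set $U$, and put $\phi=|\ff|+|\chi|$. If $|\psi(t)|\le Ce^{t\Delta}\phi$, then \eqref{EQ:entire} gives, locally uniformly for $x\in U$,
\[
|(e^{t\Delta}\psi(t))(x+\ii\tau)|\le Ce^{|\tau|^2/4t}(e^{2t\Delta}\phi)(x)\le Ce^{|\tau|^2/4t-c/t}.
\]
Hence $\int_0^Te^{t\Delta}\psi(t)\,dt$ is real analytic in $U$.

By \eqref{EQ:CHbound} and $P_k(x,0)=0$, the functions $\rho_k$, $\sigma_k$, $Lv_k$ and $Lw_k$ are all bounded by $Ce^{t\Delta}\phi$. So $v_k(0)$ and $w_k(0)$ are analytic in $U$. Since $L(wv)=vLw+wLv-2\nabla w\cdot\nabla v$, the same bound holds for $\widetilde K_b=K_b-\frac12L(w_bv_b)$. Formula \eqref{EQ:variation} reads $\dot\Phi=\int g(0)W_b$, with
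\[
W_b=\tfrac12w_b(0)v_b(0)+H\big(K_b^T-\tfrac12w_b(T)v_b(T)\big)+\int_0^Te^{t\Delta}\widetilde K_b(t)\,dt .
\]
Thus $W_b$ is analytic in $U$ too.

Let $\Psi(Y,\ff^1,\dots,\ff^N)$ be the multilinear form, symmetric in the $\ff^j$, such that
\[
\Psi(Y,\ff,\dots,\ff)=\int Y\cdot\nabla v_r(\cdot,0;\ff)=\Phi(\ff,-\dv Y)
\]
for smooth vector fields $Y$. By polarization, $\Psi$ acts on any one argument by integration against a function that is analytic outside the supports of the other arguments.

\textbf{Step II. Disjoint supports.}
Let $\mathcal C\subset(\T)^{N+1}$ be the open set of tuples $(y_0,\dots,y_N)$ of distinct points. Let $\mathcal Z\subset\mathcal C$ consist of the tuples whose entries have neighborhoods $U_0,\dots,U_N$ such that $\Psi$ vanishes on arguments supported in $U_0,\dots,U_N$, respectively. By hypothesis, $\mathcal Z$ contains $\mathcal C\cap(\omega\times(\omega')^N)$.

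Take a tuple in $\mathcal Z$ and move one entry $y_j$ along a path that avoids the other entries. Shrink the neighborhoods so that the closures of $U_i$, $i\ne j$, miss both the path and $U_j$. For other arguments supported in these $U_i$, the function representing $\Psi$ in its $j$-th argument is analytic near the path and zero on $U_j$. It therefore vanishes on a fixed neighborhood of the path, and the new tuple is in $\mathcal Z$.

Any two tuples in one component of $\mathcal C$ are joined by finitely many such moves. Moreover, every component meets $\omega\times(\omega')^N$. For $d\ge2$ this holds because $\mathcal C$ is connected. For $d=1$, the components correspond to the cyclic orders of the points. Each order is realized by choosing $y_0\in\omega$ and arranging $y_1,\dots,y_N$ in an arc of $\omega'\setminus\{y_0\}$. Hence $\mathcal Z=\mathcal C$. By a partition of unity, $\Psi$ vanishes whenever its arguments have pairwise disjoint supports.

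\textbf{Step III. Arbitrary supports.}
Choose smooth $1$-periodic functions $\phi_0,\dots,\phi_N$ of one variable, with mean one and pairwise disjoint supports. Step II gives
\[
\Psi\big(\phi_0(\ell x_1)Y,\ \phi_1(\ell x_1)\ff,\dots,\phi_N(\ell x_1)\ff\big)=0,\qquad \ell=1,2,\dots
\]
As $\ell\to\infty$, $\phi_j(\ell x_1)\to1$ weak-$*$. Lemma~\ref{LEM:weak} and polarization give $\Psi(Y,\ff,\dots,\ff)=0$.
\end{proof}

\subsection{The response to a plane wave}

Let $\xi\in\Gamma$ and $\lambda=|\xi|\to\infty$. A family $R_\xi$ of functions on $Q$ is \emph{negligible} if $\lambda^2R_\xi\to0$ boundedly. We write $\simeq$ for equality up to a negligible family.

\begin{lemma}\label{LEM:wave}
{\rm(a)} For fixed $v\in X$, we have $\cD(E_\xi,v)\simeq\ii t\,\xi\cdot\nabla v(x,0)\,E_\xi$.

{\rm(b)} Fix a cascade, a smooth $\ff$ and $a\in\cI$. Let a dot denote the derivative at $\ff$ in the direction $e^{\ii\xi\cdot x}\be_a$. Then $\|\dot v_k(T)\|_\infty=o(\lambda^{-2})$, and
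\[
L\dot v_k\simeq\big(\partial_aP_k+\ii tA_{ka}\,\xi\cdot\nabla v_a(x,0)\big)E_\xi,\qquad
\dot\rho_k\simeq\delta_{ka}\,\ii t\,\xi\cdot\nabla v_a(x,0)\,E_\xi .
\]
If $P_k=0$ and $k\ne a$, then moreover $\|\dot\rho_k\|_{L^\infty(Q)}=o(\lambda^{-2})$.
\end{lemma}

\begin{proof}
Splitting the integral at $t/2$ shows that
\begin{equation}\label{EQ:timeint}
\int_0^t(t-s)^{-1/2}e^{-\lambda^2s/2}ds\le C\min(\lambda^{-1},\lambda^{-2}t^{-1/2}).
\end{equation}

(a) Put $\phi=\ii\xi\cdot\nabla v(\cdot,0)$ and $R=\cD(E_\xi,v)-t\phi E_\xi$. Then $R(0)=0$ and, in the sense of distributions,
\[
(\partial_t-\Delta)R=\big[\Delta v+\ii\xi\cdot(\nabla v-\nabla v(0))+\ii t\,\xi\cdot\nabla\phi\big]E_\xi+\dv(tE_\xi\nabla\phi).
\]
The bracket is $O(1+\lambda\sqrt t+\lambda^2t)$, and $|tE_\xi\nabla\phi|\le C\lambda^{-1}e^{-\lambda^2t/2}$. Duhamel's formula and \eqref{EQ:timeint} give $|R|\le C\lambda^{-2}$. Now fix $t>0$ and write
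\[
\cD(E_\xi,v)(x,t)=\int_0^te^{-\lambda^2s}\int\nabla p_{t-s}(x-y)\cdot\nabla v(y,s)\,e^{\ii\xi\cdot y}\,dy\,ds .
\]
For $s\le t/2$, one integration by parts shows that the inner integral is $O(\lambda^{-1})$. The part $s>t/2$ and the term $t\phi E_\xi$ are exponentially small. So $\|R(t)\|_\infty=O(\lambda^{-3})$.

(b) We use induction on $\nu_k$. Differentiate the first two equations of \eqref{EQ:cascade}. The terms $E_\xi\rho_j\partial_aA_{kj}=O(te^{-\lambda^2t})$ are negligible. The claims on $L\dot v_k$ and $\dot v_k(T)$ thus follow from the claim on $\dot\rho_j$ for $\nu_j<\nu_k$.

Split $\dot v_k=v'+v''$, where $Lv'=E_\xi\partial_aP_k$ and $v'(T)=0$. Then
\[
\dot\rho_k=\delta_{ka}\cD(E_\xi,v_a)+\cD(h_k,v')+\cD(h_k,v'').
\]
The first term is covered by (a). By dominated convergence, $\|v''\|_*=o(\lambda^{-2})$, so \eqref{EQ:CHbound} shows that the last term is $o(\lambda^{-2})$ uniformly on $Q$. Finally,
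\[
\|\nabla v'(t)\|_\infty\le C\int_t^T(s-t)^{-1/2}e^{-\lambda^2s}ds\le C\lambda^{-1}e^{-\lambda^2t}.
\]
By \eqref{EQ:timeint}, the middle term is at most $C\min(\lambda^{-2},\lambda^{-3}t^{-1/2})$, so it is negligible. It is zero if $P_k=0$.
\end{proof}

\subsection{Silent vertices are trivial}

\begin{theorem}\label{THM:cascade}
In any cascade, every silent vertex is trivial.
\end{theorem}

\begin{proof}
We use induction on $|V|$. Let $r$ be silent. We may assume that all vertices are reachable from $r$. By Lemma~\ref{LEM:continuation}, $v_r(\cdot,0)$ is constant in $x$. Equivalently,
\begin{equation}\label{EQ:zero}
\Phi(\ff,\chi)=0\quad\text{for all $\ff$ and all $\chi$ of mean zero.}
\end{equation}
If $\nu_r=0$, then $V=\{r\}$ and $HS_r$ is constant, so $r$ is trivial. Assume $\nu_r\ge1$, and put $V'=V\setminus\{r\}$.

Suppose that some $b\in V'$ is silent. The vertices reachable from $b$ form a smaller cascade, so $b$ is trivial and $\rho_b=0$. Deleting $b$ then changes no other $v_j$. By induction, $r$ is trivial in the cascade on $V\setminus\{b\}$. Every vertex is reachable either from $b$, or from $r$ by a path avoiding $b$. Hence $r$ is trivial in the original cascade. From now on we may therefore assume that
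\begin{equation}\label{EQ:standing}
\text{no vertex of $V'$ is silent.}
\end{equation}
Step I settles the case $V'=\emptyset$. Steps II--V show that $V'\neq\emptyset$ contradicts \eqref{EQ:standing}.

In Steps I--III, we fix $\theta\in\Gamma$ and $\zeta\in\Gamma\setminus\{0\}$, and let $\xi=\ell\zeta$ with integer $\ell\to\infty$. We write $\lambda=|\xi|$, $E=E_\xi$ and $E'=E_{\theta-\xi}$. Dots are as in Lemma~\ref{LEM:wave}(b). For $\psi\in C(Q)$ and $q=0,1,2$,
\begin{equation}\label{EQ:laplace}
\int_Qt^qEE'\psi=\frac{q!}{(2\lambda^2)^{q+1}}\Big(\int e^{\ii\theta\cdot x}\psi(x,0)\,dx+o(1)\Big).
\end{equation}

\medskip
\textbf{Step I. The running terms at $r$ vanish.}
Take $\chi=E'(0)$ in \eqref{EQ:zero} and differentiate. Integration by parts and Lemma~\ref{LEM:wave} give
\[
0=\int_QE'L\dot v_r+\int E'(T)\dot v_r(T)
=\int_QEE'\big(\partial_aP_r+\ii tA_{ra}\,\xi\cdot\nabla v_a(x,0)\big)+O(\lambda^{-4}).
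\]
Apply \eqref{EQ:laplace}, and recall that $\theta$ and $\zeta$ are arbitrary. The order $\lambda^{-2}$ gives $\partial_aP_r(x,\ff(x))=0$ for all $a$ and $\ff$, so $P_r=0$. The order $\lambda^{-3}$ then gives
\[
A_{ra}(x,\ff(x))\,\nabla v_a(x,0;\ff)=0 .
\]
If $A_{ra}\ne0$, the first factor is a nonzero polynomial in $\ff$ for all $x$ in some open set, and $a$ is silent. By \eqref{EQ:standing}, $A_{ra}=0$ for all $a$. Thus $v_r(0)=Hv_r(T)$. Since $H$ is injective,
\begin{equation}\label{EQ:terminal}
v_r(\cdot,T)\text{ is constant in $x$, for every }\ff .
\end{equation}
If $V'=\emptyset$, this says that $S_r(x,\bh(x,T))$ is constant in $x$. Here $\bh(T)$ can be any real trigonometric polynomial. Choose it equal to $\bz$ at $x$ and to $0$ at another point. This gives $S_r(x,\bz)=0$, so $r$ is trivial. From now on, $V'\ne\emptyset$.

\medskip
\textbf{Step II. A symmetry of the running sources.}
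Since $A_{rk}=0$, for each fixed real $\chi$ the system \eqref{EQ:adjoint} is itself a cascade on $V'$. Its data are
\[
\nu_k^*=\nu_r-\nu_k-1,\quad P_k^*=0,\quad S_k^*=B_{rk}\,H\chi,\quad A^*_{kj}=A_{jk},\quad B^*_{kj}=B_{jk},
\]
and its solution is $(w_k,\sigma_k)$. We call it the \emph{reversed cascade}. In it, every vertex reaches some $k$ with $B_{rk}\ne0$. For $\chi=\chi_0:=\sin2\pi x_1$, the corresponding $S_k^*$ is nonzero and vanishes on $\{x_1=0\}$, so it is not constant. By the induction hypothesis,
\begin{equation}\label{EQ:nondeg}
\text{for $\chi=\chi_0$, no vertex of the reversed cascade is silent.}
\end{equation}

Let $\chi$ be real with mean zero, let $a\in V'$, and let $b\in\cI$. By \eqref{EQ:variation} and \eqref{EQ:zero},
\[
\int_QE'K_b+\int E'(T)K_b^T=0\quad\text{for all }\ff .
\]
Differentiate this in the direction $e^{\ii\xi\cdot x}\be_a$, and apply Lemma~\ref{LEM:wave} to both cascades. We treat three groups of terms.
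\begin{itemize}
\item The term with $K_b^T$ is exponentially small.
\item By Step I, only $j\in V'$ contributes to the sum in $K_b$. For $j,k\in V'$ we have $\sigma_j,\rho_k=O(t)$ and $\dot\sigma_j,\dot\rho_k=O(\lambda^{-1})$. So the derivative of $\sigma_j\rho_k\partial_bA_{jk}$ contributes $O(\lambda^{-5})$.
\item To the derivative of $-\nabla w_b\cdot\nabla v_b$ we apply \eqref{EQ:duality} with $g=E'$. The resulting terms at $t=T$ are $o(\lambda^{-4})$.
\end{itemize}
It follows that
\begin{equation}\label{EQ:second}
I_1+I_2+I_3+I_4=o(\lambda^{-4}),
\end{equation}
where
\begin{align*}
I_1&=\sum_{j\in V'}\int_QE'\dot\sigma_j\,\partial_bP_j, &
I_2&=\sum_{j\in V'}\int_QEE'\sigma_j\,\partial_a\partial_bP_j,\\
I_3&=\int_Q\cD(E',w_b)\,L\dot v_b, &
I_4&=\int_Q\cD(E',v_b)\,L\dot w_b .
\end{align*}
The integral of a negligible family against $E$ or $E'$ times a bounded function is $O(\lambda^{-4})$. With an additional factor $\lambda t$ it is $O(\lambda^{-5})$. The integral of a product of two negligible families is $o(\lambda^{-4})$, by dominated convergence. Hence Lemma~\ref{LEM:wave} and \eqref{EQ:laplace} give $I_2,I_4=O(\lambda^{-4})$ and
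\[
I_1+I_3=\frac{\ii}{4\lambda^4}\int e^{\ii\theta\cdot x}\,\xi\cdot\big(\partial_bP_a\nabla w_a-\partial_aP_b\nabla w_b\big)\Big|_{t=0}dx+o(\lambda^{-3}).
\]
Therefore, for every $y\in\T$ and for $\bz=\ff(y)$,
\begin{equation}\label{EQ:symmetry}
\partial_bP_a(y,\bz)\,\nabla w_a(y,0;\ff)=\partial_aP_b(y,\bz)\,\nabla w_b(y,0;\ff).
\end{equation}

In fact \eqref{EQ:symmetry} holds for every $\bz\in\R^n$. To see this, replace $\ff$ by $\ff+(\bz-\ff(y))\phi$, where $0\le\phi\le1$ and $\phi(y)=1$. Let the support of $\phi$ shrink to $y$, and apply Lemma~\ref{LEM:weak} to the reversed cascade.

If $b\notin V'$, the right side of \eqref{EQ:symmetry} is zero. If $b\in V'$ and $\nu_b\ne\nu_a$, the two sides have different degrees in $\bz$. In both cases the left side vanishes, and \eqref{EQ:nondeg} forces $\partial_bP_a=0$. Thus
\begin{equation}\label{EQ:levels}
P_a\text{ depends only on those }z_b\text{ with }b\in V'\text{ and }\nu_b=\nu_a .
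\end{equation}

\medskip
\textbf{Step III. All $A_{ab}$ vanish.}
Suppose $A_{ab}\ne0$ with $a,b\in V'$. Then $\nu_a>\nu_b$ and $A_{ba}=0$. Take $\chi=\chi_0$ in \eqref{EQ:second}.

By \eqref{EQ:levels}, $I_2=0$ and $\partial_bP_a=\partial_aP_b=0$. So only $j\ne a$ occurs in $I_1$. The last assertion of Lemma~\ref{LEM:wave}, applied to the reversed cascade, gives $I_1=o(\lambda^{-4})$. Also $L\dot v_b$ is negligible, so $I_3=o(\lambda^{-4})$. Finally,
\[
\cD(E',v_b)\simeq\ii t\,(\theta-\xi)\cdot\nabla v_b(x,0)E',\qquad
L\dot w_b\simeq\ii tA_{ab}\,\xi\cdot\nabla w_a(x,0)E,
\]
so that
\[
I_4=\frac1{4\lambda^6}\int e^{\ii\theta\cdot x}A_{ab}\,(\xi\cdot\nabla w_a)(\xi\cdot\nabla v_b)\Big|_{t=0}dx+o(\lambda^{-4}).
\]
We conclude that
\[
A_{ab}(y,\ff(y))\,\big(\zeta\cdot\nabla w_a(y,0;\ff)\big)\big(\zeta\cdot\nabla v_b(y,0;\ff)\big)=0
\]
for all $y$, all $\ff$ and all $\zeta\in\Gamma$, hence for all $\zeta\in\R^d$. By \eqref{EQ:nondeg}, there is a nonempty open set of $y$ on which the first two factors are nonzero polynomials in $(\ff,\zeta)$. The third factor vanishes there, so $b$ is silent. This contradicts \eqref{EQ:standing}.

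\medskip
\textbf{Step IV. The running sources of highest degree vanish.}
Let $\nu=\max_{k\in V'}\nu_k$ and $D=\{k\in V':\nu_k=\nu\}$. The only edge into a vertex $k\in D$ comes from $r$, so $B_{rk}\ne0$.

We first describe how $v_r(T)$ depends on $(f_k)_{k\in D}$ when the other components of $\ff$ are fixed. Put $\mu=(Hf_k)_{k\in D}$ and $g_k=v_k(T)$. For $k\in V'\setminus D$, both $h_k$ and $Lv_k=P_k$ are fixed, by Step III and \eqref{EQ:levels}. So \eqref{EQ:CH} shows that $\rho_k(T)$ is an affine function of $g_k$, continuous in the supremum norm. By induction on $\nu_k$, each $g_k$ with $k\in V'$ is a continuous polynomial map of $\mu\in C(\T)^D$ into $C(\T)$.

For $k\in D$, let $Lv_k^\flat=P_k$, $v_k^\flat(T)=0$, and $\rho_k^\flat=\cD(h_k,v_k^\flat)$. Apply \eqref{EQ:CH} to $v_k-v_k^\flat=e^{(T-t)\Delta}g_k$. This gives
\begin{equation}\label{EQ:structure}
v_r(T)=\sum_{k\in D}B_{rk}(x,\bh(T))\Big[\rho_k^\flat(T)+\tfrac12H\big(f_k\,Hg_k(\mu)\big)\Big]+\Theta(\mu),
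\end{equation}
where $\Theta$ is another continuous polynomial map from $C(\T)^D$ into $C(\T)$.

Suppose that $P_{k_0}\ne0$ for some $k_0\in D$. Then $\nu\ge1$. By \eqref{EQ:levels}, we can choose $k_1,\dots,k_\nu\in D$ so that $q_0\not\equiv0$, where
\[
q_j(x)=\Big(\prod_{0\le i\le\nu,\ i\ne j}\partial_{k_i}\Big)P_{k_j},\qquad j=0,\dots,\nu .
\]
Take for $\ff$ a constant vector such that $\beta_{k_0}\not\equiv0$, where $\beta_k=B_{rk}(\cdot,\ff)$.

For $a\in D$ we have $w_a(0)=H(\beta_aH\chi)$, and $H\chi$ can be any real trigonometric polynomial of mean zero. So for $a,b\in D$, \eqref{EQ:symmetry} says that
\[
\big[\partial_bP_a(y,\bz)\beta_a(x)-\partial_aP_b(y,\bz)\beta_b(x)\big]\nabla p_T(y-x)
\]
is independent of $x$. It is zero at $x=y$, and $\nabla p_T\ne0$ on a dense set. Hence the bracket vanishes. Taking $(a,b)=(k_0,k_j)$ and differentiating in $\bz$, we find
\begin{equation}\label{EQ:factor}
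\beta_{k_j}(x)q_j(y)=\beta_{k_0}(x)q_0(y)\qquad\text{for all }x,y,j .
\end{equation}

Choose $\eta_0\in\Gamma$ with $\widehat q_0(\eta_0)\ne0$. Then choose $\vartheta\in\Gamma$ so large that
\begin{equation}\label{EQ:negative}
\eta_*\cdot(\vartheta-\eta_*)<0,\qquad\text{where }\eta_*=\eta_0+(\nu+1)\vartheta .
\end{equation}
Fix nonzero $\zeta_0,\dots,\zeta_\nu\in\Gamma$ with sum zero. Put $\xi_j=\vartheta+\ell\zeta_j$, with integer $\ell\to\infty$.

Differentiate \eqref{EQ:structure} once in each of the $\nu+1$ directions $e^{\ii\xi_j\cdot x}\be_{k_j}$. Any term in which a derivative falls on $\mu$ or on $\bh(T)$ is $O(e^{-c\ell^2})$, since its other factors are bounded by \eqref{EQ:CHbound}. As $\nu+1\ge2$, this covers every term except the full derivatives of the $\rho_k^\flat(T)$. Those terms add up to $\sum_j\beta_{k_j}J_j[q_j]$, where
\[
J_j[q]=\cD(E_{\xi_j},v)(T),\qquad Lv=q\prod_{i\ne j}E_{\xi_i},\quad v(T)=0 .
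\]
Each $J_j$ is linear in $q$. Put $J=\sum_jJ_j[q_0]$. Then \eqref{EQ:terminal} and \eqref{EQ:factor} give
\begin{equation}\label{EQ:J}
\beta_{k_0}J=c_\ell+O(e^{-c\ell^2}),\qquad\text{with $c_\ell$ independent of $x$}.
\end{equation}

Let $\Sigma=\sum_j|\xi_j|^2$ and $\Lambda_j=|\eta-\xi_j|^2+\sum_{i\ne j}|\xi_i|^2$. Solving the two heat equations mode by mode, we get
\[
\widehat J(\eta)=\widehat q_0\big(\eta-(\nu+1)\vartheta\big)\sum_j\frac{\eta\cdot(\xi_j-\eta)}{\Lambda_j}
\int_0^Te^{-(T-t)|\eta|^2-t\Sigma}\big(1-e^{-(T-t)\Lambda_j}\big)dt .
\]
For large $\ell$, the quotients are bounded uniformly in $\eta$ and $\ell$. If $|\eta|>\sqrt\ell$, the integrals are $O(e^{-c\ell})$. If $|\eta|\le\sqrt\ell$, the sum over $j$ equals $e^{-T|\eta|^2}\gamma(\eta,\ell)+O(e^{-c\ell^2})$, where
\[
\gamma(\eta,\ell)=\frac1{\Sigma-|\eta|^2}\sum_j\frac{\eta\cdot(\xi_j-\eta)}{\Lambda_j}.
\]
This is a rational function of $\ell$. Let $\sum_M\gamma_M(\eta)\ell^{-M}$ be its expansion at infinity. Each denominator has the form
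\[
\ell^2\Big(\sum_j|\zeta_j|^2\Big)\Big(1+O\Big(\frac{1+|\eta|}{\ell}\Big)\Big),\qquad |\eta|\le\sqrt\ell .
\]
By the geometric series, the $\gamma_M$ are polynomials in $\eta$, and truncation at order $M$ leaves an error of at most $C_M(1+|\eta|)^{C_M}\ell^{-M-1}$ in this range. Hence $J$ has an asymptotic expansion $\sum_M\ell^{-M}J^{(M)}$ in $L^2(\T)$, with
\[
\widehat{J^{(M)}}(\eta)=\widehat q_0\big(\eta-(\nu+1)\vartheta\big)\,e^{-T|\eta|^2}\gamma_M(\eta).
\]

By \eqref{EQ:J}, each $\beta_{k_0}J^{(M)}$ is constant. The function $J^{(M)}$ is analytic and has mean zero, so its real and imaginary parts each have a zero. Since $\beta_{k_0}$ is real, the constant is zero. Thus $J^{(M)}$ vanishes on an open set, and hence everywhere.

Taking $\eta=\eta_*$ gives $\gamma_M(\eta_*)=0$ for all $M$. So $\sum_j\eta_*\cdot(\xi_j-\eta_*)/\Lambda_j$ is zero as a rational function of $\ell$. But at $\ell=0$ each of its terms is negative, by \eqref{EQ:negative}. This contradiction shows that $P_k=0$ for all $k\in D$.

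\medskip
\textbf{Step V. The vertices of $D$ are silent.}
Fix $k\in D$, a real $\ff$, and a point $x_0$ at which $\beta:=B_{rk}(\cdot,\bh(T))$ is nonzero. By Steps III and IV, $\psi:=v_k(0)=Hg_k$, so $\psi$ is entire. Also, the terms $\rho^\flat$ in \eqref{EQ:structure} are zero. The derivative of \eqref{EQ:structure} in a direction $\phi\be_k$ is therefore
\[
\tfrac12\beta\,H(\phi\psi)+O(\|H\phi\|_\infty),
\]
with a constant independent of $\phi$. By \eqref{EQ:terminal}, its value at $x_0$ equals its mean. Hence
\begin{equation}\label{EQ:multiplier}
\Big|\int\phi\,\psi\,\Xi\Big|\le C\|H\phi\|_\infty,\qquad
\Xi(y):=\beta(x_0)p_T(y-x_0)-\int\beta(x)p_T(y-x)\,dx .
\end{equation}
For $\mathsf y\in\C^d$, take $\phi(x)=\sum_{\eta\in\Gamma,\,|\eta|\le M}e^{\ii\eta\cdot(\mathsf y-x)}$ and let $M\to\infty$. The Fourier series of the entire periodic function $\psi\Xi$ converges at $\mathsf y$, and $H\phi\to p_T(\mathsf y-\cdot)$ uniformly. Thus
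\[
|\psi(\mathsf y)\Xi(\mathsf y)|\le C\sup_{x\in\T}|p_T(\mathsf y-x)| .
\]
For $\xi\in\Gamma$, completing the square in the Fourier series of $p_T$ gives
\[
p_T(y+2\ii T\xi)=e^{T|\xi|^2-\ii\xi\cdot y}p_T(y).
\]
Put $\mathsf y=y+2\ii T\xi$ with $y$ real, and cancel the factor $e^{T|\xi|^2}$:
\[
|\psi(y+2\ii T\xi)|\,\Big|\beta(x_0)p_T(y-x_0)e^{\ii\xi\cdot x_0}-\int\beta(x)p_T(y-x)e^{\ii\xi\cdot x}dx\Big|\le C .
\]
The integral tends to zero as $|\xi|\to\infty$, uniformly in $y$, while $p_T$ has a positive minimum. So $|\psi(y+2\ii T\xi)|\le C$ for all real $y$ and all large $\xi\in\Gamma$. It follows that $|\widehat\psi(\eta)|\le Ce^{2T\xi\cdot\eta}$. For $\eta\ne0$, take $\xi=-\ell\eta$ and let $\ell\to\infty$. We conclude that $\psi$ is constant.

We have shown that $B_{rk}(x_0,H\ff(x_0))\,\nabla v_k(y,0;\ff)=0$ for all $x_0$, $y$ and $\ff$. For some $x_0$, the first factor is a nonzero polynomial in $\ff$. Hence $k$ is silent. This contradicts \eqref{EQ:standing} and finishes the proof.
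\end{proof}

\section{Determining the costs from single-population data}\label{SEC:main}

\begin{theorem}\label{THM:main}
Let $d,n\ge1$ and $T>0$. Let $\omega,\omega'\subset\T$ be nonempty open sets, and let $\emptyset\ne\cO\subset\cI$. Let $(\bF^1,\bG^1)$ and $(\bF^2,\bG^2)$ be admissible, and let $\cR$ be the set of populations reachable from $\cO$ in the dependency graph of $(\bF^1,\bG^1)$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] There is $\delta>0$ such that
\[
\nabla u_i^1(\cdot,0)=\nabla u_i^2(\cdot,0)\quad\text{on }\omega,\qquad i\in\cO,
\]
for all nonnegative $\bm_0\in C_c^\infty(\omega';\R^n)$ with $\|\bm_0\|_{C^{2+\alpha}}\le\delta$.
\item[\rm(ii)] $F_k^1=F_k^2$ and $G_k^1=G_k^2$ on $\T\times\C^n$ for all $k\in\cR$.
\item[\rm(iii)] $(u_k^1,m_k^1)=(u_k^2,m_k^2)$ on $Q$ for all $k\in\cR$ and all $\bm_0$ that are sufficiently small in $C^{2+\alpha}(\T)$.
\end{enumerate}
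\end{theorem}

\begin{proof}
Assume (i), and suppose that (ii) fails. Then $\nu_i<\infty$ in \eqref{EQ:nu} for some $i\in\cO$. Consider the cascade of Lemma~\ref{LEM:reduction}. By that lemma and (i), $\nabla v_i(\cdot,0;\ff)=0$ on $\omega$ for all nonnegative $\ff\in C_c^\infty(\omega';\R^n)$.

For a general $\ff\in C_c^\infty(\omega';\R^n)$, choose a nonnegative $\ff'$ in the same space whose components equal one on the support of $\ff$. The polynomial $s\mapsto\nabla v_i(\cdot,0;\ff+s\ff')|_\omega$ vanishes for large $s$, hence also at $s=0$. By Lemma~\ref{LEM:continuation}, $i$ is silent. By Theorem~\ref{THM:cascade}, it is trivial. This contradicts Lemma~\ref{LEM:reduction}, so (ii) holds.

Assume (ii). For $j\in\cR$ we have $o_j=\infty$, and $\kappa_{jk}=\infty$ whenever $k\notin\cR$. With $\varepsilon=\|\bm_0\|_{C^{2+\alpha}}$, estimate \eqref{EQ:bootstrap} gives
\[
\max_{j\in\cR}\|\bar u_j\|_X\le C\varepsilon\max_{j\in\cR}\|\bar u_j\|_X .
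\]
For small $\varepsilon$, this forces $\bar u_j=0$, and then $\bar m_j=0$, for all $j\in\cR$. This is (iii). Finally, (iii) contains (i).
\end{proof}

\begin{corollary}\label{COR:main}
Let $(\bF,\bG)$ be admissible. Within the class of admissible pairs, the following hold.
\begin{enumerate}
\item[\rm(a)] The data \eqref{EQ:data} of a single population always determine its own running and terminal costs.
\item[\rm(b)] These data determine all of $(\bF,\bG)$ if and only if every population is reachable from the observed one. The same criterion holds for the full map $\bm_0\mapsto u_i(\cdot,0)$ on small densities.
\item[\rm(c)] The least number of observed populations for which \eqref{EQ:data} determines $(\bF,\bG)$ is the number of strongly connected components of the dependency graph that receive no arrow from outside.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the sufficiency in (b) follow from (i)$\Rightarrow$(ii). If $k\notin\cR$, then (ii)$\Rightarrow$(iii) shows that $(F_k,G_k)$ can be replaced by any admissible costs without changing the data. This gives the necessity. Both arguments apply to any $\cO$. For (c), note that $\cR=\cI$ exactly when $\cO$ meets each of the components described.
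\end{proof}

\begin{remark}
The three uniqueness theorems of \cite{RSW} are special cases. Multipopulation data correspond to $\cO=\cI$. Shared costs are covered by Corollary~\ref{COR:main}(a). In the state-independent case, the hypothesis $\partial_kF_1(0)\ne0$ gives an arrow $1\to k$ for every $k$.

That hypothesis is not necessary. For example, let $F_i=0$ and $G_i=a_i(x)z_{i+1}^2$ for $i<n$, where the $a_i$ are nonzero smooth functions with small disjoint supports. Let $(F_n,G_n)$ be any admissible costs. The data of population $1$ distinguish this pair from every other admissible pair.
\end{remark}

\begin{remark}
It is pointed out in \cite[Section 5.1]{RSW} that, when the populations have different costs, the order-by-order argument fails even for the costs of the observed population. Corollary~\ref{COR:main}(a) shows that these costs are nevertheless determined. Note also that the dependency graph need not be known in advance. By (ii), the data determine $\cR$ and all arrows that start in $\cR$.
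\end{remark}

\section{Concluding remarks}\label{SEC:conclusion}

For admissible costs and small initial densities, reachability in the dependency graph describes exactly what can be learned about \eqref{EQ:MFG} from the observed populations. Restricting the inputs and the measurements to open subsets of the torus loses nothing.

Several questions remain. The proof expands around zero density, so it does not cover data restricted to probability densities, as in \cite{RSWZ}. Around a positive density, the linearized system is in general no longer triangular. The argument also uses the quadratic Hamiltonian, the common diffusion coefficient and the flat torus, notably in \eqref{EQ:CH} and in Step V. We do not know whether the criterion persists without them. Finally, we prove no stability estimate. It would be useful to know how stability deteriorates along paths of the graph, and how it differs between running and terminal couplings.

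{\small
\begin{thebibliography}{99}

\bibitem{BCGY} A. Benabdallah, M. Cristofol, P. Gaitan and M. Yamamoto, \emph{Inverse problem for a parabolic system with two components by measurements of one component}, arXiv:0809.1542.

\bibitem{DLZ} M.-H. Ding, H. Liu and G.-H. Zheng, \emph{Determining internal topological structures and running cost of mean field games with partial boundary measurement}, arXiv:2408.08911.

\bibitem{Survey} \emph{An excursion into inverse problems for nonlinear PDEs}, arXiv:2612.44036.

\bibitem{Gueant} O. Gu\'eant, \emph{Mean field games equations with quadratic Hamiltonian: a specific approach}, Math. Models Methods Appl. Sci. 22 (2012), 1250022.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--252.

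\bibitem{Isakov} V. Isakov, \emph{On uniqueness in inverse problems for semilinear parabolic equations}, Arch. Rational Mech. Anal. 124 (1993), 1--12.

\bibitem{KV} R. Kohn and M. Vogelius, \emph{Determining conductivity by boundary measurements}, Comm. Pure Appl. Math. 37 (1984), 289--298.

\bibitem{Krylov} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}, American Mathematical Society, 1996.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{LLLS} M. Lassas, T. Liimatainen, Y.-H. Lin and M. Salo, \emph{Inverse problems for elliptic equations with power type nonlinearities}, J. Math. Pures Appl. 145 (2021), 44--82.

\bibitem{LU} M. Lassas and G. Uhlmann, \emph{On determining a Riemannian manifold from the Dirichlet-to-Neumann map}, Ann. Sci. \'Ecole Norm. Sup. 34 (2001), 771--787.

\bibitem{LLZ1} H. Liu, C. W. K. Lo and S. Zhang, \emph{Decoding a mean field game by the Cauchy data around its unknown stationary states}, arXiv:2405.18943.

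\bibitem{LLZ2} H. Liu, C. W. K. Lo and S. Zhang, \emph{Inverse Problems for Mean Field Games}, arXiv:2503.14914.

\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, \emph{Inverse problems for mean field games}, Inverse Problems 39 (2023), 085003.

\bibitem{RSW} K. Ren, N. Soedjak and K. Wang, \emph{Unique determination of cost functions in a multipopulation mean field game model}, arXiv:2312.01622.

\bibitem{RSWZ} K. Ren, N. Soedjak, K. Wang and H. Zhai, \emph{Reconstructing a state-independent cost function in a mean-field game model}, arXiv:2402.09297.

\bibitem{VH} R. Vizuete and J. M. Hendrickx, \emph{Nonlinear network identifiability: the static case}, arXiv:2309.06854.

\end{thebibliography}
}

\end{document}
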